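# Differentially Private Variable Selection: Short Proofs of Privacy and Support Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

The top-$R$ method of Prastakos, Behdin and Mazumder selects a sparse regression model using only the $R$ best supports. They showed that it satisfies pure Differential Privacy (DP) and recovers the true support under a margin condition. We give short, self-contained proofs of both statements at full strength. Privacy follows from writing the modified objective as a minimum and conditioning on one event. Support recovery follows from one tail bound for the projection of the noise onto a subspace. The same arguments cover their second procedure, the mistakes method. They also yield a privacy bound that does not depend on the sample size, and remove a factor of the sparsity from one recovery condition.

## 1 Introduction

A sparse model is easy to interpret, but the list of features it uses can reveal information about the individuals in the data. Given $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$, Best Subset Selection (BSS) with a norm constraint is the problem

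$$\min_{\beta\in\mathbb R^p}\|y-X\beta\|_2^2\quad\text{s.t.}\quad\|\beta\|_0\le s,\ \ \|\beta\|_2\le r.$$

The exponential mechanism [7] releases a good support privately, at the cost of scoring all $\binom ps$ candidates. Prastakos, Behdin and Mazumder [8] showed that the $R$ best candidates suffice, and computed these by integer programming.

Their main result is that this top-$R$ method is purely private ([8, Theorem 1]) while recovering the true support ([8, Theorem 3]). We reprove both theorems, keeping the numbering of [8]. Our contributions are as follows.

1. **Privacy.** The original proof uses a three-case analysis of ranks, a four-case analysis of the modified objective, and a two-case computation of the sampler's output law. We replace these by one counting observation and one mixture identity.
2. **Support recovery.** The original proof imports the consistency theorem for non-private BSS [5], and shows that the norm constraint is inactive on every support. We prove the required objective gap directly, and examine the constraint only at the true support.
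3. **Sharper statements.** The privacy cost of stopping the sampler early is bounded independently of $n$. Recovery holds for any number of sampling rounds, with an explicit constant. The mistakes method recovers the support under a weaker margin condition.

### 1.1 Related Work

**DP variable selection.** Roy, Wang and Tewari [10] analyze the exponential mechanism for BSS using the identifiability margin of Guo, Zhu and Fan [5], and [8] builds on both papers. Gu and Cai [4] study minimax support recovery under approximate DP, using different algorithms. Comparing residuals through projections, with a union bound organized by the number of wrong variables, is standard [11, 9, 5]. We follow that outline. Our tail bound uses the Gaussian averaging argument found in Hsu, Kakade and Zhang [6].

**Modifications to the exponential mechanism.** Bhaskar, Laxman, Smith and Thakurta [2] already truncated scores at a level tied to the $k$-th best score without increasing sensitivity. Chaudhuri, Hsu and Song [3] also use the low sensitivity of order statistics, and Wu and Zhang [12] cap a loss by taking a minimum. The first step of our privacy proof applies this known principle. Awan and Rao [1] analyze a truncated rejection sampler through its failure event and obtain approximate DP. We condition on the same kind of event.

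**Notation.** Let $\mathcal O$ be the family of $s$-element subsets of $\{1,\dots,p\}$, and let $N=|\mathcal O|=\binom ps$. Datasets $\mathcal D=(X,y)$ and $\mathcal D'$ are *neighbors* if they differ in one record $(x_i,y_i)$. We write $X_j$ for a column of $X$, $X_S$ for the columns indexed by $S$, and $\|\cdot\|$ for the Euclidean norm. The orthogonal projection onto a subspace $W$ is $P_W$.

## 2 Method

**Background on Differential Privacy.** An algorithm $\mathcal A$ with values in $\mathcal O$ is $(\varepsilon,0)$-DP if

$$\mathbb P(\mathcal A(\mathcal D)=S)\le e^\varepsilon\,\mathbb P(\mathcal A(\mathcal D')=S)$$

for all $S$ and all neighbors $\mathcal D,\mathcal D'$. Fix $\varepsilon,\Delta>0$. For $f:\mathcal O\to\mathbb R$, let $\pi_f$ be the probability distribution proportional to the weights $\exp(-\varepsilon f(S)/(2\Delta))$.

**Lemma 1** (Exponential mechanism [7]). *If $|f-f'|\le\Delta$ on $\mathcal O$, then $\pi_f\le e^\varepsilon\pi_{f'}$.*

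Indeed, each weight changes by a factor of at most $e^{\varepsilon/2}$, and so does their sum.

### 2.1 Selection Procedure

**Assumption 1.** Every record satisfies $|y_i|\le b_y$ and $\|x_i\|_\infty\le b_x$.

The algorithm in [8] begins by clipping records to these bounds, which has no effect under this assumption. The objective and its sensitivity bound are

$$\mathcal R(S,\mathcal D)=\min_{\beta\in\mathbb R^s,\ \|\beta\|\le r}\|y-X_S\beta\|^2,\qquad \Delta=2b_y^2+2b_x^2r^2s.$$

#### 2.1.1 Top-$R$ Method

Sort the supports as $\hat S_1,\hat S_2,\dots$ by increasing objective, breaking ties by any rule. Let $L=\{\hat S_1,\dots,\hat S_R\}$ and $\theta(\mathcal D)=\mathcal R(\hat S_R,\mathcal D)$. The method keeps the objective on $L$ and replaces it by $\theta(\mathcal D)$ elsewhere. Equivalently, it uses

$$\hat{\mathcal R}(S,\mathcal D)=\min\{\mathcal R(S,\mathcal D),\,\theta(\mathcal D)\}.\tag{1}$$

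Write $\pi=\pi_{\hat{\mathcal R}(\cdot,\mathcal D)}$.

**Algorithm 1** (Top-$R$ method $\hat{\mathcal M}$ of [8]).

1. Draw $a\in\{1,\dots,R+1\}$, with $\mathbb P(a=k)=\pi(\hat S_k)$ for $k\le R$ and $\mathbb P(a=R+1)=\pi(\mathcal O\setminus L)$.
2. If $a\le R$, return $\hat S_a$.
3. Otherwise, draw up to $T$ independent uniform proposals from $\mathcal O$. Return the first one outside $L$, or the last one if all lie in $L$.

All remaining proofs are in Appendix A.

**Theorem 1** (Privacy for top-$R$ method). *Let $T>1$ and $1<R<N$, and let Assumption 1 hold. Then $\hat{\mathcal M}$ is $(\varepsilon',0)$-DP, where*

$$\varepsilon'=\log\Big(e^\varepsilon+\frac{q^T}{\delta_0}\Big)-\log(1-q^T),\qquad \delta_0=\frac{\exp(-n\varepsilon b_y^2/(2\Delta))}{N},\qquad q=\frac RN.$$

*For $T=\infty$, it is $(\varepsilon,0)$-DP.*

For fixed finite $T$, this $\varepsilon'$ grows without bound in $n$. One further inequality removes that dependence.

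**Proposition 1.** *In the setting of Theorem 1, $\hat{\mathcal M}$ is also $(\varepsilon'',0)$-DP, where*

$$\varepsilon''=\varepsilon+\log\Big(1+\frac{q^{T-1}}{1-q^T}\Big).$$

*This remains true with $\mathcal R$ replaced by any objective that changes by at most $\Delta$ between neighbors.*

For example, the largest experiments in [8] use $p=10^4$, $s=5$ and $R=2+(p-s)s$. With these values, $T=2$ already gives $\varepsilon''<\varepsilon+10^{-13}$ for every $n$.

#### 2.1.2 Mistakes Method

The second method of [8] partitions $\mathcal O$ into blocks according to the value of $|S\setminus\hat S_1|$. Let $\tilde{\mathcal R}(S,\mathcal D)$ be the minimum of $\mathcal R(\cdot,\mathcal D)$ over the block containing $S$. The mistakes method $\tilde{\mathcal M}$ samples from $\pi_{\tilde{\mathcal R}(\cdot,\mathcal D)}$. As in [8], its privacy guarantee applies at datasets with a well-separated optimum.

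**Theorem 2** (Privacy for mistakes method). *Let Assumption 1 hold, and let $\mathcal D$ satisfy $\mathcal R(\hat S_2,\mathcal D)-\mathcal R(\hat S_1,\mathcal D)>2\Delta$. Then, for every neighbor $\mathcal D'$ and every $S$,*

$$e^{-\varepsilon}\le\frac{\mathbb P(\tilde{\mathcal M}(\mathcal D)=S)}{\mathbb P(\tilde{\mathcal M}(\mathcal D')=S)}\le e^{\varepsilon}.$$

## 3 Statistical Theory

Let $X$ be fixed and $y=X\beta^*+\xi$, where $\beta^*$ has support $S^*\in\mathcal O$. The noise coordinates are independent, centered and sub-Gaussian with parameter $\sigma$, so that

$$\mathbb E\,e^{\langle v,\xi\rangle}\le e^{\sigma^2\|v\|^2/2}\qquad\text{for all }v\in\mathbb R^n.\tag{2}$$

The remaining assumptions are also those of [8].

**Assumption 2.** $\|\beta^*\|\le M$.

**Assumption 3.** For every $S\in\mathcal O$, the eigenvalues of $X_S^\top X_S/n$ lie in $[\kappa_-,\kappa_+]$, where $\kappa_->0$.

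**Assumption 4.** $s\log p\le n$ and $p\ge3$.

Let $V_S$ be the column space of $X_S$, and abbreviate $P_{V_S}$ to $P_S$. Define

$$t(S)=|S\setminus S^*|,\qquad u_S=(I-P_S)X\beta^*,\qquad \tau=\min_{S\ne S^*}\frac{\|u_S\|^2}{n\,t(S)}.$$

The quantity $\tau$ is the identifiability margin of [5, 8], where $\|u_S\|^2/n$ is written as a quadratic form in a Schur complement.

**Theorem 3** (Support recovery for top-$R$ method). *Let Assumptions 1–4 hold, and let $r\ge(\kappa_+/\kappa_-)M+4\sigma b_x/\kappa_-$. If*

$$\tau\ge\max\Big\{400\sigma^2,\ \frac{8\Delta s}{\varepsilon}\Big\}\frac{\log p}{n},$$

*then, for every $2\le R\le N$ and $1\le T\le\infty$,*

$$\mathbb P(\hat{\mathcal M}(\mathcal D)=S^*)\ge\frac{1-p^{-2}}{1+p^{-s}}.$$

**Comparison with previous work:** This implies Theorem 3 of [8]. That theorem has an unspecified universal constant in place of $400$ and numerator $1-10sp^{-2}$, and its proof takes $T\to\infty$.

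**Theorem 4** (Support recovery for mistakes method). *Let Assumptions 1–4 hold, with $r$ as in Theorem 3. If*

$$\tau\ge\max\Big\{400\sigma^2,\ \frac{16\Delta}{\varepsilon}\Big\}\frac{\log p}{n},$$

*then*

$$\mathbb P(\tilde{\mathcal M}(\mathcal D)=S^*)\ge\frac{1-p^{-2}}{1+p^{-2}}.$$

**Comparison with previous work:** Theorem 4 of [8] requires $C\sigma^2s$ in place of $400\sigma^2$, and gives the bound $(1-18sp^{-2})/(1+2p^{-2})$. The extra factor $s$ enters there through the $2\Delta$ separation of Theorem 2. That separation is still required for the privacy guarantee, but recovery does not use it.

## 4 Conclusion

The guarantees for the top-$R$ method rest on three facts:

- Capping the objective at an order statistic preserves its sensitivity bound.
- The sampler is exact unless every proposal lands in $L$.
- A support with $t$ wrong variables can gain on the true support only through the noise in a subspace of dimension at most $t+1$.

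As in [8], the theorems assume that the required supports and objective values are computed exactly. They do not address a solver stopped at a positive tolerance.

## A Proofs of Main Results

### A.1 Proof of Theorem 1

Fix neighbors $\mathcal D,\mathcal D'$. Let $Q$ be the law of $\hat{\mathcal M}(\mathcal D)$, and let $Q'$ and $\pi'$ be the counterparts of $Q$ and $\pi$ for $\mathcal D'$.

*The objective.* If $\|\beta\|\le r$, then by Cauchy–Schwarz each record's squared residual lies in $[0,\Delta]$. Replacing one record therefore changes the loss at every feasible $\beta$ by at most $\Delta$. Hence

$$|\mathcal R(S,\mathcal D)-\mathcal R(S,\mathcal D')|\le\Delta\qquad\text{for all }S.\tag{A.1}$$

In particular, the $R$ supports in $L$ have objective at most $\theta(\mathcal D)+\Delta$ on $\mathcal D'$, so $\theta(\mathcal D')\le\theta(\mathcal D)+\Delta$. The same holds with the datasets exchanged. Both entries of the minimum in (1) thus change by at most $\Delta$, and so does the minimum. Lemma 1 gives $\pi\le e^\varepsilon\pi'$.

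*The sampler.* Draw all $T$ proposals in advance, independently of $a$. The event $F$ that they all lie in $L$ has probability $q^T$. Given $F^c$, the first proposal outside $L$ is uniform on $\mathcal O\setminus L$ by symmetry. Since $\pi$ is constant on that set, the output then has law exactly $\pi$. This gives $Q=\pi$ when $T=\infty$, which settles that case. For finite $T$, writing $\nu$ for the output law given $F$,

$$Q=(1-q^T)\,\pi+q^T\nu.\tag{A.2}$$

*The ratio.* Since $\beta=0$ is feasible, $0\le\hat{\mathcal R}\le nb_y^2$ on every dataset. Hence $\pi'(S)\ge\delta_0$ for all $S$. Applying (A.2) to both datasets,

$$\frac{Q(S)}{Q'(S)}\le\frac{\pi(S)+q^T}{(1-q^T)\,\pi'(S)}\le\frac{e^\varepsilon+q^T/\delta_0}{1-q^T}=e^{\varepsilon'}.\qquad\blacksquare$$

### A.2 Proof of Proposition 1

We may assume that $T$ is finite. Given $F$, the last proposal is uniform on $L$. So $\nu$ vanishes outside $L$, and for $S\in L$,

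$$\nu(S)=\pi(S)+\frac{\pi(\mathcal O\setminus L)}R\le\pi(S)\Big(1+\frac{N-R}R\Big)=\frac{\pi(S)}q.$$

The inequality holds because no support outside $L$ has more $\pi$-mass than $S$. Now (A.2) gives $Q\le(1-q^T+q^{T-1})\pi$ and $Q'\ge(1-q^T)\pi'$. Dividing and using $\pi\le e^\varepsilon\pi'$ proves the bound. The only property of $\mathcal R$ used is (A.1). $\blacksquare$

### A.3 Proof of Theorem 2

This is the argument of [8] in condensed form. By (A.1), a lead of more than $2\Delta$ remains positive on $\mathcal D'$. The two datasets therefore have the same unique optimal support, and hence the same blocks. The minimum over a fixed block changes by at most $\Delta$, again by (A.1). Lemma 1 now applies in both directions. $\blacksquare$

### A.4 Proof of Theorems 3 and 4

We first prove a tail bound, and then the objective gap on which both theorems rest.

**Lemma A.1.** *If $W\subseteq\mathbb R^n$ is a fixed subspace of dimension at most $2t$, then*

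$$\mathbb P\big(\|P_W\xi\|>4\sigma\sqrt{t\log p}\big)\le(2p^{-4})^t.$$

*Proof.* Let $g\sim\mathcal N(0,I_n)$ be independent of $\xi$. Averaging first over $g$, and then instead over $\xi$ using (2), gives

$$\mathbb E\,e^{\|P_W\xi\|^2/(4\sigma^2)}=\mathbb E\,e^{\langle P_Wg,\,\xi\rangle/(\sqrt2\sigma)}\le\mathbb E\,e^{\|P_Wg\|^2/4}=2^{\dim W/2}\le2^t.$$

Apply Markov's inequality at the level $p^{4t}$. $\blacksquare$

We will also use the count

$$\#\{S:t(S)=t\}=\binom st\binom{p-s}t\le\big(s(p-s)\big)^t\le(p^2/4)^t.\tag{A.3}$$

**Lemma A.2.** *Let Assumptions 1–4 hold, with $r$ as in Theorem 3 and $\tau\ge400\sigma^2(\log p)/n$. With probability at least $1-p^{-2}$,*

$$\mathcal R(S,\mathcal D)-\mathcal R(S^*,\mathcal D)\ge\tfrac12\,n\tau\,t(S)\qquad\text{for all }S\in\mathcal O.\tag{A.4}$$

*Proof.* For $S\ne S^*$, define

$$U_S=\operatorname{span}\{(I-P_{S^*})X_j:\ j\in S\setminus S^*\},\qquad W_S=U_S+\operatorname{span}\{u_S\}.$$

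These subspaces are deterministic, and $\dim W_S\le t(S)+1\le2t(S)$. Consider the event that

$$\|P_{S^*}\xi\|\le4\sigma\sqrt{s\log p}\qquad\text{and}\qquad\|P_{W_S}\xi\|\le4\sigma\sqrt{t(S)\log p}\quad\text{for all }S\ne S^*.$$

By Lemma A.1, (A.3) and $p\ge3$, it fails with probability at most

$$2p^{-4}+\sum_{t\ge1}(2p^2)^{-t}=\frac2{p^4}+\frac1{2p^2-1}\le p^{-2}.$$

We work on this event from now on.

*The true support.* Let $\hat\beta$ be the unconstrained least squares fit on $S^*$, so that $X_{S^*}(\hat\beta-\beta^*_{S^*})=P_{S^*}\xi$. Using $s\log p\le n$ and $\kappa_-\le\|X_j\|^2/n\le b_x^2$, we get

$$\|\hat\beta\|\le M+\frac{\|P_{S^*}\xi\|}{\sqrt{n\kappa_-}}\le M+\frac{4\sigma}{\sqrt{\kappa_-}}\le M+\frac{4\sigma b_x}{\kappa_-}\le r.$$

So $\hat\beta$ is feasible, and $\mathcal R(S^*,\mathcal D)=\|\xi\|^2-\|P_{S^*}\xi\|^2$.

*Any other support.* The norm constraint can only raise the objective, so

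$$\mathcal R(S,\mathcal D)\ge\|(I-P_S)y\|^2=\|u_S\|^2+2\langle u_S,\xi\rangle+\|\xi\|^2-\|P_S\xi\|^2.$$

Put $h=\|P_{W_S}\xi\|$. Since $u_S\in W_S$, we have $|\langle u_S,\xi\rangle|\le h\|u_S\|$. Since $V_S$ lies in the orthogonal sum $V_{S^*}\oplus U_S$ and $U_S\subseteq W_S$, we have $\|P_S\xi\|^2\le\|P_{S^*}\xi\|^2+h^2$. The margin condition gives

$$\|u_S\|^2\ge n\tau\,t(S)\ge400\sigma^2t(S)\log p\ge25h^2.$$

Therefore

$$\mathcal R(S,\mathcal D)-\mathcal R(S^*,\mathcal D)\ge\|u_S\|^2-2h\|u_S\|-h^2\ge\tfrac{14}{25}\|u_S\|^2\ge\tfrac12\,n\tau\,t(S).\qquad\blacksquare$$

**Proof of Theorem 3.** Fix a dataset satisfying (A.4). Then $\hat S_1=S^*$, and every other support has objective at least $\mathcal R(S^*,\mathcal D)+n\tau/2$. Because $R\ge2$, the cap $\theta(\mathcal D)$ satisfies the same lower bound. By (1), for every $S\ne S^*$,

$$\frac{\pi(S)}{\pi(S^*)}\le e^{-\varepsilon n\tau/(4\Delta)}\le p^{-2s}.$$

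There are at most $p^s$ supports, so $\pi(S^*)\ge1/(1+p^{-s})$. Step 2 of Algorithm 1 returns $S^*$ with probability $\pi(S^*)$, whatever the value of $T$. By Lemma A.2, (A.4) holds with probability at least $1-p^{-2}$. Multiplying the two bounds completes the proof. $\blacksquare$

**Proof of Theorem 4.** Fix a dataset satisfying (A.4). Since $\hat S_1=S^*$, the blocks are the level sets of $t(S)$, so (A.4) also holds for $\tilde{\mathcal R}$. Relative to $S^*$, a support with $t(S)=t$ has weight at most $e^{-\varepsilon n\tau t/(4\Delta)}\le p^{-4t}$. By (A.3), the total relative weight of the supports other than $S^*$ is at most

$$\sum_{t\ge1}(4p^2)^{-t}\le p^{-2}.$$

Hence $\tilde{\mathcal M}$ returns $S^*$ with probability at least $1/(1+p^{-2})$. Multiplying by the probability bound in Lemma A.2 completes the proof. $\blacksquare$
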